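\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmax}{p_{\max}}

\title{A Linear Exponent for Makespan Minimization\\ on a Fixed Number of Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $m$ and $\eps>0$, we show that the makespan of $n$ jobs on $m$ unrelated machines can be minimized deterministically in $O(\pmax^{2m+\eps}+n)$ time, where the processing times are integers of size at most $\pmax$. To our knowledge, the best previous bound without $m$ in the exponent of $n$ was $\pmax^{O(m^2)}n^{O(1)}$. The result follows from a feasibility algorithm for integer programs that have a fixed number of constraints with small coefficients, together with any number of disjoint assignment constraints. We obtain similar bounds for machine capacities, for job rejection with small weights, and for a fixed number of distinct release dates.
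\end{abstract}

\section{Introduction}

An integer linear program (ILP) is \emph{short} if it has a fixed number $d$ of constraints, apart from bounds on its variables. Let $\Delta$ bound the coefficients. Without upper bounds on the variables, such programs can be solved in $\Delta^{O(d)}$ time~\cite{EW}, and Jansen and Rohwedder~\cite{JR} reached the exponent $2d$. With upper bounds, the exponent remained quadratic in $d$~\cite{EW} until the recent work of Chen, Mao, and Zhang~\cite{CMZ1,CMZ2}.

Hermelin and Shabtay~\cite{HS} proposed using these solvers to minimize the makespan in $\pmax^{O(1)}+n$ time on a fixed number of machines. The obstacle is that the natural program has an assignment constraint for every job, and so is not short. Their method for removing these constraints needs an ordering of the jobs by size that is common to all machines. For general unrelated machines, their results stop at $m=2$. We show that assignment constraints can be handled in full generality, with an exponent linear in the number of other constraints.

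\paragraph{Assignment ILPs.}
In $Rm||C_{\max}$, job $j\in[n]$ takes time $p_{i,j}\in\mathbb N\cup\{\infty\}$ on machine $i\in[m]$, and we seek an assignment that minimizes the largest machine load. We write $\pmax$ for the largest finite $p_{i,j}$. To include related machines, we also allow machine $i$ to have a speed $q_i$, by which its load is divided.

We solve a more general problem. In an \emph{assignment ILP}, each job $j$ has a nonempty set of \emph{options} $S_j\subseteq\Z^d$, and a target $b\in\Z^d$ is given. The program is
\[
\sum_{j\in[n]}\sum_{a\in S_j}a\,x_{j,a}=b,\qquad
\sum_{a\in S_j}x_{j,a}=1\quad\forall j\in[n],\qquad x_{j,a}\in\{0,1\}.
\]
Thus a \emph{solution} chooses one option per job so that the choices sum to $b$. Let the integer $\Delta_i\ge1$ bound the absolute value of coordinate $i$ in all options, and put
\[
V=\prod_{i\in[d]}(4\Delta_i+1),\qquad \kappa=\sum_{S\in\{S_1,\dots,S_n\}}|S|^2 .
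\]
The second sum runs over the distinct option sets.

\paragraph{Our contribution.}
We work on a word RAM in which each input number fits in a word. Our main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $m$ and $\eps>0$, $Rm||C_{\max}$ can be solved deterministically in $O(\pmax^{2m+\eps}+n)$ time.
\end{theorem}

It is a consequence of our algorithm for assignment ILPs. Here the input lists the distinct option sets with their multiplicities, and a solution is also reported by multiplicities.

\begin{theorem}\label{thm:ilp}
For every fixed $d$ and $\eps>0$, one can find a solution of an assignment ILP, or determine that there is none, deterministically in $O\bigl(V^{1+\eps}(V+\kappa)\log^{O(1)}(2n)\bigr)$ time.
\end{theorem}

Theorem~\ref{thm:ilp} concerns feasibility. An objective function must be written as another row, and its coefficients then enter $V$. The hidden constants depend on $d$ and $\eps$, and they are very large. Table~\ref{tab} lists the consequences for the variants studied in~\cite{HS}.

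\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
Variant & Stated in~\cite{HS} & This paper\\ \hline\hline
unrelated machines & $\Ot(\pmax^6 n)$, for $m=2$ only & $O(\pmax^{2m+\eps}+n)$\\ \hline
related machines & $\Ot(\pmax^{2m+2}+n)$ & $O(\pmax^{2m-2+\eps}+n)$\\ \hline
$p_{i,j}\in\{p_j,\infty\}$ & $\Ot(\pmax^{2^{m+1}+2m-2}+n)$ & $O(\pmax^{2m-2+\eps}+n)$\\ \hline\hline
capacities & $\Ot(\pmax^{4m+2}+n)$ & $O(\pmax^{2m+\eps}+n)$\\ \hline
rejection & $\Ot((\pmax+w_{\max})^{(m+2)(m+3)}n)$ & $O((\pmax^{m}w_{\max})^{2+\eps}+n)$\\ \hline
$r_\#$ release dates & $\Ot(\pmax^{2r_\#(m+1)}+r_\#n)$ & $O(\pmax^{2r_\#m+\eps}+n)$
\end{tabular}
\caption{Running times for fixed $m\ge2$, $r_\#$, and $\eps>0$. In the last three rows, the middle column concerns related machines, while our bounds hold for unrelated machines.}
\label{tab}
\end{table}

\paragraph{Previous Work.}
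Dynamic programming solves $Rm||C_{\max}$ in $(n\pmax)^{O(m)}$ time~\cite{HorowitzSahni}. Assignment ILPs are combinatorial $n$-fold programs, and solvers for these give $\pmax^{O(m^2)}n^{O(1)}$ time~\cite{EHK,KKM}. Rohwedder~\cite{Roh} obtains an exponent linear in $d$, but the base includes the number of distinct option sets. This suffices for related machines. Unrelated machines can have $\pmax^m$ distinct jobs, so the exponent is quadratic again. Identical machines admit an $O(\pmax^{2m-2}n)$ algorithm, even for maximum lateness~\cite{BHKS}. The exponent must grow with $m$ unless $\mathrm{FPT}=\mathrm{W}[1]$~\cite{JKMS}, and it must grow linearly if one assumes the Exponential Time Hypothesis~\cite{BDW}.

When each job has two options, an assignment ILP is a short ILP with bounded variables. In that case faster algorithms are known, and arbitrary costs can be handled~\cite{CLMZ,CMZ1,CMZ2,JM}. In particular, we claim no improvement for two machines.

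We do not use the formulation of~\cite{HS}, because Lemma~1 in the February 2026 version of that paper fails as stated. Take two unit-speed machines, jobs of sizes $1,2,2,2$, and $C=3$. No schedule exists. Yet placing a copy of job~1 and a copy of job~4 on each machine is feasible for their $\mathrm{ILP}_1$, with objective value $520-340\ge0$. Our results imply all the bounds stated there, provided $r_\#$ is fixed.

Our strategy comes from Jin and Mao~\cite{JM} and Chen, Mao, and Zhang~\cite{CMZ1,CMZ2}. A target deep inside the fractional relaxation is reached by rounding, with the error repaired by a small reserve of jobs. Targets near the boundary are grouped by Macbeath regions. From~\cite{CMZ2} we also take the use of a normalized volume as a potential, and the step that adds a thin integer coordinate.

With two options, a job whose choice is almost forced can leave the recursion and be handled in a separate table. With three options this fails: one option may be almost excluded while the other two remain free. A solution may then use excluded options on some unknown jobs that still look flexible, and there are too many such jobs for the reserve to repair. We therefore use the recursion only to list candidate assignments. The analysis reassigns the unknown jobs so that they affect neither the test for the boundary nor the rounding (Lemmas~\ref{lem:lp} and~\ref{lem:good}). Two short arguments (Lemmas~\ref{lem:abs} and~\ref{lem:lift}) replace the inverse theorems used in those papers, and we do not rely on their results.

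\section{Preliminaries}

Fix $d$ and a rational $\eps\in(0,1]$. Let $\delta=\eps/(3d+6)$ and $r^*=d+\lceil2/\delta\rceil+1$. Hidden constants depend only on $d$ and $\eps$, and $\Ot$ hides powers of $\log(nV)$. By raising $\Delta_1$, we may assume that $V$ exceeds any constant we need. Set
\begin{gather*}
\lambda=\lceil\log_2V\rceil,\qquad h=\lceil V^\delta\rceil,\qquad T=\lambda^{\lceil6r^*/\delta\rceil},\\
\ell=h\lambda^3,\qquad D=h\lambda^6,\qquad H=DT^2,\qquad \beta=H\lambda,\qquad K=H\lambda^5 .
\end{gather*}
Every number in the second line is $h\lambda^{O(1)}$.

We write $tQ$ for a dilation of $Q$, and $\|\cdot\|_Q$ for the norm whose unit ball is a symmetric polytope $Q=-Q$. A polytope is \emph{accessible} if its vertices are rational with $\Ot(1)$ bits, and we have a linear optimization oracle for it that takes $\Ot(\kappa)$ time. We use four standard facts in constant dimension. See~\cite[Chapters 2--3]{TV} for (F1) and (F4), and~\cite[Chapters 4--6]{GLS} for (F2) and (F3).

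\begin{enumerate}[label=(F\arabic*)]
\item Let $L$ be a lattice, let $Q$ be a symmetric polytope of dimension at most $r$, and let $t\ge1$. Every translate of $tQ$ contains $O(t^r|Q\cap L|)$ points of $L$. If the vertices of $Q$ lie in $L$ and $\dim Q=\operatorname{rank}L=r$, then $|tQ\cap L|=\Theta(t^r\vol(Q)/\det L)$.

\item A constant number of sums, intersections, products, affine images, and affine sections preserve accessibility. An optimum over an affine section can be found as a convex combination of answers of the original oracle. The lattice points of an accessible polytope can be listed with delay $\Ot(\kappa)$. For a symmetric accessible $Q$, one can find in $\Ot(\kappa)$ time a symmetric parallelepiped $\Pi$ with $Q\subseteq\Pi\subseteq O(1)Q$.

\item Let $Q$ be symmetric and accessible, and let $L$ be a lattice with the same span. In $\Ot(\kappa)$ time one can find a \emph{reduced} basis $(b_i)$ of $L$. This means that its coordinate functionals $(\psi_i)$ satisfy $\|b_i\|_Q\cdot\max_Q|\psi_i|=O(1)$ for all $i$.

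\item (Ruzsa's covering lemma.) Let $X$ and $A\ne\emptyset$ be finite. Greedily choose a maximal $X_0\subseteq X$ such that the sets $x+A$, $x\in X_0$, are disjoint. This takes $\Ot(|X||A|)$ time, and gives $X\subseteq X_0+A-A$ and $|X_0||A|\le|X+A|$.
\end{enumerate}

\paragraph{Labellings.}
A \emph{labelling} keeps a nonempty subset of the options of each job, and gives every kept option a label in $\Z^{d'}$, where $d'\ge d$. The first $d$ coordinates of a label equal the option minus a vector that depends only on the job. We identify kept options with their labels, write $O_j$ for the labels of job $j$, and require $0\in O_j$. Two assignments of a set of jobs that have the same label sum also have the same option sum.

A job is \emph{flexible} if $|O_j|\ge2$. To \emph{freeze} it is to replace $O_j$ by $\{0\}$. The \emph{moves} of a labelling are the elements of $M=\bigcup_j(O_j-O_j)$. Note that $M=-M$ and $O_j\subseteq M$. Let $L$ be the lattice generated by $M$, let $r$ be its rank, and put
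\[
B=\conv M,\qquad \Psi=|B\cap L|,\qquad P=\sum_j\conv O_j .
\]
Flexible jobs are stored in \emph{groups} of jobs with the same options and labels. The other jobs are stored by one counter for each option of each distinct option set.

A labelling is \emph{tame} if its labels have $\Ot(1)$ bits, the sum of $|O_j|^2$ over its groups is $\Ot(\kappa)$, and
\begin{equation}\label{eq:tame}
\Psi\le V\,h^{-(d'-d)/2}.
\end{equation}
Since $\Psi\ge1$, this implies $d'\le d+2/\delta\le r^*-1$. The polytopes $B$ and $P$ of a tame labelling are accessible. Lemma~\ref{lem:size} will show that all our labellings are tame.

The first lemma gives a rounding of the linear relaxation that remains useful when some unknown jobs are missing.

\begin{lemma}\label{lem:lp}
Given a tame labelling and $z\in P\cap L$, one can compute in $\Ot(\kappa)$ time points $y_j(z)\in\conv O_j$ that sum to $z$ and have the following properties.
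\begin{enumerate}[label=(\alph*)]
\item We have $y_j(z)\in O_j$ except for at most $2r$ \emph{split} jobs. In all but $r$ groups, all jobs receive the same option. The remaining groups use at most $2r$ options in total.
\item Let $\bar y(z)$ be obtained by setting the split jobs to $0$. Let $J_0$ contain all but at most $\beta$ of the flexible jobs, and let $z_0\in\sum_{j\in J_0}\conv O_j$. Then some $z\in P\cap L$ with $\|z-z_0\|_B\le\beta+2r$ satisfies, after permuting jobs within groups,
\[
\Bigl\|\sum_{j\in J_0}\bar y_j(z)-z_0\Bigr\|_B\le4r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use a variable $u_{g,a}\ge0$ for each group $g$ and each of its labels $a$. The constraints say that $\sum_au_{g,a}$ is the size of $g$, and that $\sum_{g,a}u_{g,a}a=z$. Following the perturbation in~\cite[Section 3.2]{CLMZ}, give the $k$th variable the cost $\sum_{i=0}^{2r+1}(\Gamma k)^i$.

Consider a circuit $\xi$, that is, a nonzero kernel vector of minimal support. If it meets $s$ groups, it has between $2s$ and $s+r+1$ nonzero entries, and hence at most $2r+2$. We may scale these to integers of $\Ot(1)$ bits. The cost of $\xi$ is a polynomial in $\Gamma$ with coefficients $\sum_k\xi_kk^i$. These are not all zero, since Vandermonde matrices are nonsingular. So for a large enough $\Gamma$ of $\Ot(1)$ bits, no circuit has cost zero. The optimum is then unique for every feasible right-hand side. We find it by (F2), treating the cost as one more coordinate.

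The optimum is a vertex. Thus at most $r$ groups have several positive variables, and these groups have at most $2r$ positive variables in total. Give option $a$ to $\lfloor u_{g,a}\rfloor$ jobs of group $g$. At most $2r$ jobs remain, and they share the fractional parts in their groups. This proves (a).

For (b), first apply this rounding to the jobs of $J_0$. It replaces $z_0$ by a point $z_0'\in L\cap\sum_{J_0}\conv O_j$ at distance at most $2r$. Let $u^0$ be the optimum for the jobs $J_0$ and the target $z_0'$. Take optimal dual prices for the target equations, and give each omitted flexible job an option of least reduced cost. This extends $u^0$ to a vector $u^1$ for all jobs, whose label sum $z\in P\cap L$ satisfies $\|z-z_0'\|_B\le\beta$. By complementary slackness, $u^1$ is optimal for $z$, so it is the vector computed for $z$. Since $u^1-u^0$ is integral, a permutation within groups makes $\bar y(z)$ agree on $J_0$ with the rounding of $u^0$. That rounding has sum within distance $2r$ of $z_0'$.
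\end{proof}

Two assignments are \emph{$k$-close} if they differ on at most $k$ jobs. It suffices to get close to a solution, by color coding as used for subset sum by Bringmann~\cite{Bri}.

\begin{lemma}\label{lem:local}
Given an assignment $y$ and $k\le V$, one can in $\Ot(k^{2d+4}(V+\kappa))$ time either find a solution or conclude that no solution is $k$-close to $y$.
\end{lemma}

\begin{proof}
Among jobs with the same option set and the same choice in $y$, keep only $k$ as changeable. Number the changeable jobs $1,\dots,n'$, where $n'\le k\kappa$. For any $k$ of them, one of the first $\lfloor k^2\log_2n'\rfloor+1$ primes divides none of their pairwise differences. Try each such prime $q=\Ot(k^2)$.

For each residue modulo $q$, form the set consisting of $0$ and all changes $a-y_j$, $a\in S_j$, for jobs $j$ with that residue. Compute the sum of these $q$ sets by $q$ fast convolutions in a box with $O(q^dV)$ points. If the sum contains $b-\sum_jy_j$, backtracking gives a solution. If a $k$-close solution exists, this happens for some $q$.
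\end{proof}

\section{Repairing rounding errors}

An \emph{absorber} for a set of vectors $M_1$ is a possibly empty set of jobs with a \emph{neutral} assignment. For every $a\in M_1$, some assignment of these jobs must have label sum equal to the neutral sum plus $a$. Thus $\ell$ disjoint absorbers can repair any sum of $\ell$ elements of $M_1$.

\begin{lemma}\label{lem:abs}
Given a tame labelling, one can find in $\Ot(H(\Psi^2+\kappa))$ time a set $U$ of $O(H\lambda^4)$ flexible jobs with the following property. Let $M_1$ and $L_1$ be the moves and the lattice after freezing $U$. Then $U$ contains $\beta+\ell$ disjoint absorbers for $M_1$, each of size $O(\lambda^2)$, all of whose labels lie in $L_1$.
\end{lemma}

\begin{proof}
We first build a \emph{block} of jobs. Start with $A=\{0\}$. While some unused job has labels $a,a'$ with $|A+\{a,a'\}|>\frac32|A|$, add this job to the block and replace $A$ by $A+\{a,a'\}$. After $k$ additions, $(3/2)^k\le|kB\cap L|=O(k^r\Psi)$. So the block has $O(\lambda)$ jobs and $|A|=\Ot(\Psi)$. At the end, for every move $a$ of an unused job, at least half of the elements $u\in A$ satisfy $u+a\in A$.

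Build $\lambda+1$ disjoint blocks, with sets $A_i$, and choose $u_i\in A_i$ independently and uniformly. For a move $a$ of a job that is still unused, the probability that $u_i+a\notin A_i$ for all $i$ is at most $2^{-\lambda-1}$. There are at most $V$ moves. Hence some choice of the $u_i$ defines a neutral assignment that makes the union of the blocks an absorber for all remaining moves. The algorithm does not need to know this choice.

A \emph{round} builds $\beta+\ell$ disjoint absorbers in this way. Repeat until a round leaves the lattice generated by the moves of unused jobs unchanged, and let $U$ consist of all jobs used. The absorbers of the last round have the required properties.

Every earlier round lowers the rank or at least doubles the determinant of this lattice. While the rank stays the same, the determinant can grow by a factor of only $O(V)$. Indeed, the volume of the hull of the moves cannot increase, and by (F1) its ratio to the determinant stays between $\Omega(1)$ and $O(V)$. So there are $O(\lambda)$ rounds, and $|U|=O(H\lambda^4)$. Each search for a job takes $\Ot(\Psi^2+\kappa)$ time, by testing every distinct move.
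\end{proof}

A small lattice vector need not be a sum of few moves. For example, with moves $\pm p$ and $\pm(p-1)$, the number $\lfloor p/2\rfloor$ needs $\Omega(p)$ of them. The next lemma removes this difficulty by adding coordinates. Hats denote the data of the extended labelling, and $\rho$ deletes the added coordinates.

\begin{lemma}\label{lem:lift}
Given a tame labelling, one can append coordinates to its labels in $\Ot(h^r\Psi^2+\kappa)$ time, so that the result is tame and
\begin{enumerate}[label=(\alph*)]
\item $\rho$ is injective on $\frac h{100}\hat B\cap\hat L$;
\item every point of $\frac h6\hat B\cap\hat L$ is a sum of $\ell$ elements of $\hat M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a linear functional $\theta$ on the span of $L$ \emph{$\eta$-integral} if, for every $a\in M$, the value $\theta(a)$ is within $\eta$ of its nearest integer $\lfloor\theta(a)\rceil$. Call it \emph{new} if the map $a\mapsto\lfloor\theta(a)\rceil$ on $M$ is not the restriction of a linear functional.

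Take a reduced basis of $L$ with respect to $B$, and let $w_i=\max_B|\psi_i|$, a positive integer. As $B$ contains the points $\pm b_i/\|b_i\|_B$, (F1) and (F3) give $\prod_iw_i=O(\Psi)$. Try all $O(h^r\Psi)$ functionals $\sum_i\theta_i\psi_i$ in which $\theta_i\in[0,1)$ is a multiple of $1/(rhw_i)$. Reducing the coefficients of a functional modulo $1$ changes its values on $M$ by an integer-valued linear functional. Rounding them to this grid changes its values by at most $1/h$. So if a new $1/h$-integral functional exists, we find a new $2/h$-integral one.

If we find such a $\theta$, replace each label $a$ by $(a,\lfloor\theta(a)\rceil)$. Since $6/h<1$, each move $a$ also becomes $(a,\lfloor\theta(a)\rceil)$. The rank grows by one because $\theta$ is new. The new lattice lies in $L\times\Z$, and the new hull lies in
\[
\{(z,u):z\in B,\ |u-\theta(z)|\le2/h\}.
\]
By (F1), $\Psi$ is divided by $\Omega(h)\ge\sqrt h$. So~\eqref{eq:tame} is preserved, and $h^r\Psi$ grows by at most a constant factor. Repeat until the search fails, which happens after at most $2/\delta$ extensions.

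For (a), let $u\in\frac h{50}\hat B\cap\hat L$ with $\rho(u)=0$. Each appended coordinate of $u$ is an integer within $2/50$ of a linear function of the preceding coordinates. By induction, $u=0$.

For (b), we use Bogolyubov's Fourier argument (see~\cite[Chapter 4]{TV}) and omit the hats. Let $A_k$ be the set of sums of $k$ moves. For $k\le\ell$ we have $|A_k|\le|\ell B\cap L|=V^{O(1)}$. Hence $|A_{k+1}|\le(1+1/h)|A_k|$ for some $k=O(h\lambda)$. The symmetric set $A=A_k$ satisfies $|A\triangle(A+a)|\le2|A|/h$ for all $a\in M$. Therefore the real function $f(\theta)=|A|^{-1}\sum_{u\in A}e^{2\pi i\theta(u)}$ satisfies
\[
|1-e^{2\pi i\theta(a)}|\cdot|f(\theta)|\le2/h\qquad\text{for all }a\in M.
\]
If $|f(\theta)|\ge1/2$, it follows that $\theta$ is $1/h$-integral, and so it is not new. Since $M$ generates $L$, the functional $\theta$ then agrees modulo $1$ on $L$ with a functional bounded by $1/h$ on $B$. Thus $\cos(2\pi\theta(g))\ge1/2$ for every $g\in\frac h6B\cap L$.

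Let $\mu(g)$ be the probability that $2s$ independent uniform elements of $A$ sum to $g$. Fourier inversion over the dual torus of $L$ gives, for $g\in\frac h6B\cap L$,
\[
\mu(g)-\tfrac12\mu(0)=\int f(\theta)^{2s}\bigl(\cos(2\pi\theta(g))-\tfrac12\bigr)\,d\theta\ \ge\ -\tfrac32\cdot4^{-s}.
\]
Inversion also shows that $\mu$ is largest at $0$. So $\mu(0)\ge1/|A_\ell|$ whenever $2sk\le\ell$. Choose $s=O(\lambda)$ with $4^s>3|A_\ell|$. Then $2sk=O(h\lambda^2)\le\ell$ and $\mu(g)>0$, so $g\in A_\ell$.
\end{proof}

\section{Solving assignment ILPs}

We now build a search tree whose nodes output \emph{candidate} assignments. We will show that the tree is small and that, if a solution exists, some candidate is $\lambda K$-close to a solution.

A node consists of a labelling and a \emph{center} $c\in L$. Its \emph{weight} is $w=|HB\cap L|=\Theta(H^r\Psi)$. At the root we pick some $a_j\in S_j$ for each job, and set $O_j=S_j-a_j$ and $c=b-\sum_ja_j$. If $c\notin P\cap L$, there is no solution. The root has $\Psi\le V$ and weight $O(H^dV)$.

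Suppose that a new labelling has lattice $L'$ and hull $B'$. To \emph{spawn} it over a finite set $X\subseteq L'$, apply (F4) with $A=\frac H2B'\cap L'$, and create one child for each center in $X_0$. Every point of $X$ then lies in $c'+HB'$ for some child's center $c'$. By (F1), the total weight of these children is
\begin{equation}\label{eq:spawn}
O\bigl(|(X+HB')\cap L'|\bigr).
\end{equation}

A node without flexible jobs outputs its only assignment. Every other node performs the following three steps.

\paragraph{Step 1: Freezing.}
Freeze the set $U$ given by Lemma~\ref{lem:abs}. The symbols $M_1,L_1,B_1,P_1$ refer to this \emph{frozen labelling}, while $L,B,r,\Psi$ keep their meaning from before. Let
\[
W=(c+KB)\cap P_1\cap L_1,
\]
and stop if $W$ is empty.

\paragraph{Step 2: Boundary children.}
For $t\in W$, define the Macbeath region and its clipped version by
\[
R_t=(P_1-t)\cap(t-P_1),\qquad Q_t=R_t\cap HB.
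\]
While $W$ has an unmarked point $t$, call $t$ an \emph{anchor} and mark the points of $W$ in $t+\frac12Q_t$.

For each anchor $t$, compute $\bar y(t)$ in the frozen labelling, and a parallelepiped $\Pi_t$ with $Q_t\subseteq\Pi_t\subseteq O(1)Q_t$. Freeze the split jobs. For every other job, shift its labels and keep only those in
\[
O_j'=(O_j-\bar y_j(t))\cap\tfrac1H\Pi_t .
\]
If the resulting labelling has rank less than $r$, or has $\Psi'\le\Psi/T$, spawn it over $(4r+1)Q_t\cap L'$. Otherwise discard it. In either case $M'\subseteq M$ and $HB'\subseteq O(1)Q_t$.

\paragraph{Step 3: Lifted children or candidates.}
Apply Lemma~\ref{lem:lift} to the frozen labelling. Let $N$ be the kernel of $\rho$ in the span of $\hat L$, and define
\[
F=\{z\in\hat P+K\hat B:\rho(z)\in c+2KB\},\qquad G=(F-F)\cap N .
\]
Since $W\ne\emptyset$, the set $F$ contains a translate of $K\hat B$. Hence $F-F\supseteq2K\hat B$, and $G$ spans $N$. Take a reduced basis $(b_i)$ of $\hat L\cap N$ with respect to $G$. Let $w_i=\max_G|\psi_i|$ and $\omega=\lambda K/h=\lambda^{O(1)}$. There are two cases.

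The node is \emph{flat} if $w_i\le\omega$ for some $i$. Extend this $\psi_i$ to a linear map $\psi:\hat L\to\Z$, which is possible because $\hat L/(\hat L\cap N)\cong L_1$ is free. Put $\tau(z)=(\rho(z),\psi(z))$, and spawn the labelling $O_j'=\tau(\hat O_j)$ over $\tau(F)\cap L'$. We call these the \emph{lifted} children.

Otherwise the node is \emph{wide}. This includes the case $N=\{0\}$. Let $\hat A=\frac h{100}\hat B\cap\hat L$, and apply (F4) to $W$ and $\rho(\hat A)$ to obtain $W_0\subseteq W$. For each $s\in W_0$, take a point of $\hat L$ in $\rho^{-1}(s)$, and the grid through it with steps $\lfloor w_i/\omega\rfloor b_i$. Coordinate $i$ varies by at most $w_i$ on $F\cap\rho^{-1}(s)$. So rounding this set down to the grid gives points in a grid box $Z_s\subseteq\hat L\cap\rho^{-1}(s)$ of size $O(\omega^{r^*})$. By (F3),
\begin{equation}\label{eq:net}
F\cap\rho^{-1}(s)\subseteq Z_s+O(1/\omega)\,G .
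\end{equation}
For every $s\in W_0$ and every $z\in(Z_s+K\hat B)\cap\hat P\cap\hat L$, output the candidate $\bar y(z)$, computed in the extended labelling.

\begin{lemma}\label{lem:size}
All labellings in the tree are tame, and its depth is $o(\lambda)$. The total weight of its nodes and the number of candidates are both $\Ot(V^{1+(d+1)\delta})$. The tree and the candidates can be computed in $\Ot(V^{1+(2d+2)\delta}(V+\kappa))$ time.
\end{lemma}

\begin{proof}
We begin with the depth. Boundary children have $\Psi'\le\Psi$. At a flat node, $G\supseteq2K\hat B\cap N$ gives $|\psi|\le\lambda/(2h)$ on $\hat B\cap N$. So every fiber of $B'=\tau(\hat B)$ over $B_1$ has length at most $\lambda/h$. As $L'$ is a full-rank sublattice of $L_1\times\Z$, (F1) gives $\Psi'=O(\lambda\Psi/h)\le\Psi/\sqrt h$.

Thus~\eqref{eq:tame} is preserved, and a path from the root has at most $2/\delta$ edges to lifted children. Only these edges raise the rank, each by at most one. Hence $O(1)$ edges of the path lower the rank. Each remaining edge divides $\Psi$ by at least $T$, so the depth is at most $\log_TV+O(1)=o(\lambda)$.

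Boundary children only replace labels by moves, and add $O(1)$ groups by Lemma~\ref{lem:lp}(a). Coordinates are appended $O(1)$ times on a path, each time with a polynomial increase in bit length. Therefore all labellings are tame.

Next fix a node of weight $w$. We claim that the sets $t+\frac15Q_t$ of its anchors are disjoint. Suppose that $t+u=t'+u'$, where $t'$ is the later anchor, $u\in\frac15Q_t$, and $u'\in\frac15Q_{t'}$. The midpoint of $t-5u$ and $t'+5u'$ is $t-2(t'-t)$. The midpoint of $t+5u$ and $t'-5u'$ is $t+3(t'-t)$. Both lie in $P_1$, so $t'-t\in\frac12R_t$. Also $\|t'-t\|_B\le2H/5$. Hence $t'$ would have been marked, a contradiction.

These disjoint sets lie in $c+2KB$, so (F1) yields
\begin{equation}\label{eq:pack}
\sum_{\text{anchors }t}|Q_t\cap L|=O\bigl((K/H)^rw\bigr)=O(\lambda^{5r}w).
\end{equation}
By~\eqref{eq:spawn}, the boundary children have total weight $O(\lambda^{5r}w)\le T^\delta w$.

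At a flat node, two points of $F+H\hat B$ with the same image under $\rho$ differ by an element of $2G$. Their values under $\psi$ thus differ by at most $2\omega$. By~\eqref{eq:spawn}, the lifted children have total weight $O(\omega\,|3KB\cap L|)=\lambda^{O(1)}w$.

At a wide node, (F4) and Lemma~\ref{lem:lift}(a) give $|W_0||\hat A|\le|2KB\cap L|$. By (F1), $|K\hat B\cap\hat L|\le\lambda^{O(1)}|\hat A|$. So the node outputs at most $\lambda^{O(1)}w$ candidates.

Record for each node the sequence of edge kinds, boundary or lifted, on its path. There are $\lambda^{O(1)}$ possible sequences. The nodes with a given sequence have total weight at most
\[
O(H^dV)\cdot(T^\delta)^{\log_TV+O(1)}\cdot\lambda^{O(1)}=\Ot(V^{1+(d+1)\delta}).
\]
This bounds both the total weight and the number of candidates.

Finally, consider the time spent at a node with flexible jobs. Lemmas~\ref{lem:abs} and~\ref{lem:lift} take $\Ot(w(V+\kappa))$ time. By~\eqref{eq:pack} and the counts above, the node solves $\Ot(w)$ linear programs and lists $\Ot(w)$ lattice points, each in $\Ot(\kappa)$ time. This includes computing the values $\Psi'$. The applications of (F4) take $\Ot(w^2)$ time. Summing over all nodes proves the claim.
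\end{proof}

A node at depth $i$ is \emph{good} if there are a solution $x^*$, an assignment $x$ with $x_j\in O_j$, and a set $E$ of jobs such that
\begin{enumerate}[label=(\roman*)]
\item the label sum of $x$ lies in $c+HB$;
\item $x$ and $x^*$ choose the same options outside $E$;
\item $|E|\le iK$, and at most $4r^*Hi$ jobs of $E$ are flexible.
\end{enumerate}
If a solution exists, the root is good with $E=\emptyset$. Since the depth is $o(\lambda)$, condition (iii) implies that $|E|\le(\lambda-1)K$ and that at most $\beta$ jobs of $E$ are flexible.

\begin{lemma}\label{lem:good}
A good node has a good child, or outputs a candidate that is $\lambda K$-close to a solution.
\end{lemma}

\begin{proof}
If no job is flexible, the node outputs $x$. Otherwise, let $J_0$ be the set of flexible jobs outside $E\cup U$, and put
\[
P_0=\sum_{j\in J_0}\conv O_j,\qquad t_0=\sum_{j\in J_0}x_j .
\]
A \emph{completion} is an assignment of the frozen labelling that agrees with $x$ on $J_0$. It agrees with $x^*$ outside $E\cup U$, and differs from $x$ on at most $\beta+|U|=O(H\lambda^4)$ jobs. Its sum therefore lies in $c+\frac K2B$, and hence in $W$. In particular, this holds for $t_0$. We distinguish three cases.

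\medskip\noindent\emph{Case 1: the node is flat.}
The extended label sum of any completion lies in $F$. So one of the lifted children is good, with $E\cup U$ in place of $E$.

\medskip\noindent\emph{Case 2: $t_0+DB\not\subseteq P_0$.}
There are $u\in DB$ and a linear functional $\phi$ with $\phi(t_0+u)>\max_{P_0}\phi$. Choose the completion $x'$ that maximizes $\phi$ on each job outside $J_0$, and let $t'\in W$ be its sum. Then $t'+u\notin P_1$. Let $t$ be an anchor with $t'-t\in\frac12Q_t$, and let $y=y(t)$.

We first show that the labelling built for $t$ is not discarded. We have $2t'-t\in P_1$. If $2u\in R_t$, then the midpoint $t'+u$ of $2t'-t$ and $t+2u$ would lie in $P_1$. Hence $2DB\not\subseteq R_t$. So some functional $\chi$ has $\max_B|\chi|=1$ and $|\chi|\le2D$ on $R_t$.

Since $HB'\subseteq O(1)R_t$, the hull $B'$ lies in a slab $B\cap\{|\chi|\le\gamma\}$ with $\gamma=O(T^{-2})$. This slab has volume at most $r\gamma\vol(B)$, because the central section of $B$ is the largest and $B$ contains a double cone over it. Thus either the rank drops, or $\Psi'=O(\Psi/T^2)\le\Psi/T$ by (F1).

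Next we show that few choices of $x'$ are lost. For a set $I$ of jobs, let $s_I=\sum_{j\in I}(x_j'-y_j)$. Mixing $x'$ and $y$ shows that $t+s_I$ and $t'-s_I$ lie in $P_1$. So does $2t-t'$, and averaging gives $t-s_I/2\in P_1$. Therefore
\begin{equation}\label{eq:subsums}
s_I\in2R_t\qquad\text{for every }I.
\end{equation}
By Auerbach's lemma, there are at most $r$ functionals $\phi_k$, bounded by $1$ on $R_t$, such that $\|z\|_{R_t}\le\sum_k|\phi_k(z)|$ on the span of $R_t$. Apply~\eqref{eq:subsums} to the jobs on which $\phi_k(x_j'-y_j)$ is positive, and to those on which it is negative. This gives
\[
\sum_j\|x_j'-y_j\|_{R_t}\le4r .
\]
Each difference $x_j'-y_j$ lies in $B$, so at most $4rH$ of them lie outside $\frac1HQ_t$.

Let $I$ consist of the non-split jobs with $x_j'-y_j\in\frac1H\Pi_t$. In the new labelling, keep the choices of $x'$ on $I$ and use label $0$ elsewhere. The label sum is $s_I\in2R_t$. It differs from $t'-t\in\frac H2B$ by at most $4rH+2r$ elements of $B$. Hence $s_I\in(4r+1)Q_t\cap L'$, and some child satisfies (i).

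Enlarge $E$ by $U$ and by the jobs outside $I$. This adds at most $K$ jobs. At most $4rH$ of them are flexible in the child, since $U$ and the split jobs are frozen. So this child is good.

\medskip\noindent\emph{Case 3: the node is wide and $t_0+DB\subseteq P_0$.}
Of the $\beta+\ell$ absorbers from Lemma~\ref{lem:abs}, choose $\ell$ that avoid $E$. Let $v$ be their label sum under $x^*$ minus their neutral sum. Then $v\in L_1$ and $\|v\|_B=O(\ell\lambda^2)\le D/2$. Thus $t_1=t_0+v$ lies in $P_0\subseteq P_1$ and in $c+KB$, so $t_1\in W$. By (F4), we can write
\[
t_1=s+\rho(g),\qquad s\in W_0,\quad g\in\tfrac h{50}\hat B\cap\hat L .
\]
Note that $s+hB\subseteq P_0$. Let $\hat P_0=\sum_{j\in J_0}\conv\hat O_j$ and
\[
F_s=\bigl(\hat P_0+\tfrac h{50}\hat B\bigr)\cap\rho^{-1}(s)\ \subseteq\ F .
\]

We claim that $F_s$ contains a point of $Z_s$. Put $\eta=h/(100K)$, and take any $f,f'\in F$ with $\rho(f)=\rho(f')$. Both lie in $\hat P_0+2K\hat B$, since $\beta\le K$. Also $\rho(f)-s\in3KB$. So there is a point $q\in\hat P_0$ with
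\[
\rho(q)=s-\tfrac\eta{1-\eta}(\rho(f)-s)\in s+hB .
\]
Then $(1-\eta)q+\eta f$ and $(1-\eta)q+\eta f'$ both lie in $F_s$. This proves $\eta G\subseteq F_s-F_s$.

Let $z^*$ be the centroid of $F_s$ and let $k=\dim N$. The standard centroid inequality gives $z^*-F_s\subseteq k(F_s-z^*)$. Hence $z^*+\frac\eta{k+1}G\subseteq F_s$. Since $1/\omega=100\eta/\lambda$, applying~\eqref{eq:net} to $z^*$ gives a point $\hat s\in Z_s\cap F_s$, as claimed.

Choose $z_0\in\hat P_0$ with $\|\hat s-z_0\|_{\hat B}\le h/50$, and apply Lemma~\ref{lem:lp}(b) to the extended labelling. It gives $z\in(\hat s+K\hat B)\cap\hat P\cap\hat L$, so $\bar y(z)$ is a candidate. After a permutation within groups, the sum $z_1$ of this candidate over $J_0$ satisfies
\[
\|\hat s+g-z_1\|_{\hat B}\le h/25+4r^*\le h/6 .
\]
By Lemma~\ref{lem:lift}(b), the vector $t_1-\rho(z_1)=\rho(\hat s+g-z_1)$ is a sum of $\ell$ elements of $M_1$.

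Now change $x^*$ in two places. On $J_0$, follow the candidate. On the chosen absorbers, use an assignment whose sum exceeds the neutral sum by $t_1-\rho(z_1)$. The label sum of these jobs changes by
\[
(\rho(z_1)-t_0)+(t_1-\rho(z_1)-v)=0,
\]
so the result is a solution. It agrees with the permuted candidate outside $E\cup U$, a set of at most $\lambda K$ jobs. Permuting identical jobs preserves solutions, so the candidate itself is $\lambda K$-close to a solution.
\end{proof}

To solve an assignment ILP, build the tree and apply Lemma~\ref{lem:local} with $k=\lambda K$ to every candidate. If a solution exists, Lemma~\ref{lem:good} shows that one of these calls succeeds. By Lemma~\ref{lem:size}, the total time is $\Ot(V^{1+(3d+5)\delta}(V+\kappa))$. As $(3d+5)\delta<\eps$, this proves Theorem~\ref{thm:ilp}.

\section{Unrelated machines and their variants}

All options in this section are nonnegative. We can therefore express a row of the form ``at most $b_i$'' as follows. Lower $b_i$ to $n\Delta_i$ if it is larger, and add $b_i$ slack jobs with options $\{0,e_i\}$. This adds only one distinct option set per row.

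Consider $Rm||C_{\max}$. Group identical jobs in $O(n+\pmax^m)$ time. To test a makespan $C$, give job $j$ the option $p_{i,j}e_i$ for each finite $p_{i,j}$, and bound row $i$ by $\lfloor q_iC\rfloor$. Then $d=m$, and both $V$ and $\kappa$ are $O(\pmax^m)$. The optimum equals $x/q_i$ for some machine $i$ and some integer $x\le n\pmax$, so $m$ binary searches find it.

By Theorem~\ref{thm:ilp}, these searches take $V^{2+\eps'}\log^{O(1)}(nV)$ time for any fixed $\eps'\in(0,1]$. This is $O(V^{2+2\eps'})$ if $n\le V^6$, and $O(n)$ otherwise. Writing out the schedule takes $O(n)$ time. Taking $\eps'=\eps/(2m)$ proves Theorem~\ref{thm:main}.

Each variant of~\cite{HS} needs only a small change, and $\kappa=O(V)$ holds in every case.
\begin{itemize}
\item \emph{Capacities.} To bound the number of jobs on each machine, add $m$ rows that count them. These rows have $\Delta_i=1$, so $V$ grows by a constant factor.

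\item \emph{Rejection.} Suppose that jobs have integer weights $w_j\le w_{\max}$, and that we may reject jobs up to a given total weight. Add one row and the option $w_je_{m+1}$. Then $V=O(\pmax^mw_{\max})$.

\item \emph{Release dates.} Let $r^{(1)},\dots,r^{(r_\#)}$ be the distinct release dates, and let $C$ be at least the largest. Each machine may process its jobs in order of release. So an assignment meets $C$ exactly when, for all $i$ and $k$, the jobs on machine $i$ released no earlier than $r^{(k)}$ have total size at most $\lfloor q_i(C-r^{(k)})\rfloor$. This gives $r_\#m$ rows. The optimum has the form $r^{(k)}+x/q_i$, and is again found by binary searches.

\item \emph{Machine-independent sizes.} Suppose that $p_{i,j}\in\{p_j,\infty\}$, which includes related machines. Let $b_i=\min\{\lfloor q_iC\rfloor,n\pmax\}$, and reject $C$ if $\sum_ib_i<\sum_jp_j$. Otherwise add $\sum_ib_i-\sum_jp_j$ unit jobs that may run anywhere, and require load exactly $b_i$ on machine $i$. The last equation follows from the others, so $d=m-1$.
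\end{itemize}

\begin{theorem}
Fix $m\ge2$, $r_\#$, and $\eps>0$. On $m$ unrelated machines, the makespan can be minimized deterministically in time
\begin{enumerate}[label=(\alph*)]
\item $O(\pmax^{2m+\eps}+n)$ with capacities;
\item $O((\pmax^mw_{\max})^{2+\eps}+n)$ with rejection;
\item $O(\pmax^{2r_\#m+\eps}+n)$ with $r_\#$ distinct release dates;
\item $O(\pmax^{2m-2+\eps}+n)$ without these side constraints, if $p_{i,j}\in\{p_j,\infty\}$.
\end{enumerate}
\end{theorem}

\section{Discussion}

Assignment constraints do not force a quadratic exponent for makespan minimization. The clearest remaining question is whether the exponent $2m$ can be brought down to about $m$. We list $V^{1+\eps}$ candidates and search around each one separately. With two options per job this work can be shared~\cite{CMZ1,JM}, but we do not see how to share it when a job that uses an excluded option is still flexible. We also leave open whether Theorem~\ref{thm:ilp} extends to arbitrary costs, which would remove $w_{\max}$ from the bound for rejection. Finally, it would be interesting to replace our large dependence on $m$ by a running time of $(m\pmax)^{O(m)}+O(mn)$.

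\end{document}
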